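\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theoA}{Theorem A}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Hyperstability without storage functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Popov's hyperstability theorem, in the form underlying Gannot's frequency criteria for exponential stability. It uses neither the KYP lemma nor zero dynamics, and does not assume controllability. We also derive Gannot's five convergence rates for damped oscillators by direct calculation.
\end{abstract}

\maketitle

\section{Introduction}

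\subsection{Overview}
All of the exponential stability results in \cite{Gan1} are deduced from one theorem about a linear system
\begin{equation}\label{eq:LTI}
\dot x=Ax+Bu
\end{equation}
over $\KK=\RR$ or $\CC$. Our main purpose is to simplify its proof.

A \emph{trajectory} is a solution $w=(x,u)$ of \eqref{eq:LTI} with $u$ locally square-integrable. For a Hermitian matrix $M$ over $\KK$, define the supplied energy and the Popov function by
\begin{gather*}
E(w,t_0,t_1)=\int_{t_0}^{t_1}\ip{Mw}{w}\,dt,\\
\Pi(\eta,\zeta)=W(\bar\eta)^*MW(\zeta),\qquad
W(\zeta)=\begin{bmatrix}(\zeta I-A)^{-1}B\\ I\end{bmatrix}.
\end{gather*}
Call $(A,B,M)$ \emph{minimally stable} if every state is the initial state of a trajectory along which $x(t)\to0$ and $E(w,0,t)\le0$ for all $t\ge0$. Call it \emph{hyperstable} if there is a constant $c$ such that, for all trajectories and all $\beta\ge0$,
\[
\sup_{t\ge0}E(w,0,t)\le\beta^2
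\quad\Longrightarrow\quad
\sup_{t\ge0}|x(t)|\le c(|x(0)|+\beta).
\]

\begin{theoA}[{\cite[\S16, Theorem 1]{Pop}, \cite[Proposition 2.16]{Gan1}}]
Let $(A,B,M)$ be minimally stable, with $B\ne0$ and $\det\Pi(\eta,\zeta)\not\equiv0$. Hyperstability is then equivalent to
\begin{equation}\label{eq:FDI}\tag{FDI}
\Pi(-i\omega,i\omega)\ge0\quad\text{for all real $\omega$ with }\det(i\omega I-A)\ne0.
\end{equation}
\end{theoA}

The difficulty is that \eqref{eq:FDI} may be an equality at every frequency, and a positive definite storage function need not exist. The simplest earlier proof known to us is Gannot's. It obtains a semidefinite storage function from the Kalman--Yakubovich--Popov (KYP) lemma and factors the dissipation matrix. It then constructs the zero dynamics of an auxiliary system by induction, and estimates the kernel of the storage function in a normal form. For uncontrollable systems it refers to Popov's book. See also the account in \cite[\S2.1]{Gan2}, and \cite{And} for the special case of minimal positive real systems.

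The proof in \S\ref{sect:exp} needs none of these constructions. On trajectories starting from rest, the energy is a nonnegative quadratic form. The Cauchy--Schwarz inequality for this form bounds a filtered output. A compactness argument transfers the bound to the state, because a trigonometric sum that tends to zero must vanish. One integration by parts then handles every initial state, reachable or not.

The individual devices are familiar. Combining minimal stability with Plancherel's formula belongs to the method of Popov and Yakubovich; see \cite{Pop,Yak}. Polarization of a nonnegative energy is used in passive network theory \cite{YCC}. Estimates by compactness and a Liouville theorem are common in elliptic theory, as in \cite{Sim}. What we have not seen elsewhere is their use in Lemma \ref{lemm:output} and Proposition \ref{prop:rest} to replace storage functions and zero dynamics.

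\subsection{Applications}\label{subsect:app}
The circle and Popov criteria of \cite{Gan1} are recovered in \S\ref{subsect:criteria}. In that paper they are applied to
\begin{equation}\label{eq:H}\tag{H}
\dot q=p-\tau\nabla f(q),\qquad \dot p=-2\sigma p-\nabla f(q),
\end{equation}
where $f\in\mathcal C^1(\RR^d)$. We write (H$_0$) for the case $\tau=0$.

A system with state $z$ is \emph{$r$-exponentially stable} if all its solutions obey $|z(t)|\le\kappa(|z(0)|)e^{-rt}$ for $t\ge0$, with $\kappa$ continuous, increasing and zero at the origin. A continuous map $\phi$ \emph{lies in the sector $[m,L]$}, where $0\le m<L\le\infty$, if
\[
\Re\ip{mq-\phi(q)}{q-L^{-1}\phi(q)}\le0\quad\text{for all }q.
\]
The function $f$ is \emph{$m$-quasi-strongly convex} if $\nabla f$ lies in $[m,\infty]$ and
\[
f(q)-f(0)+\tfrac m2|q|^2\le\ip{\nabla f(q)}{q}\quad\text{for all }q.
\]
The following results are due to Gannot and carry their original numbers. Throughout, $m,\sigma,r>0$ and $L>m$.

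\begin{theo}\label{theo:1}
The system \textup{(H$_0$)} is $r$-exponentially stable for every $m$-quasi-strongly convex $f$, provided $r\le2\sigma/3$ and $m\ge2r\sigma-r^2$.
\end{theo}

An upper sector bound permits faster rates.

\begin{theo}\label{theo:2}
The same conclusion holds when $f$ is $m$-quasi-strongly convex, $\nabla f$ lies in $[m,L]$, and
\begin{gather*}
2\sigma/3<r<\sigma,\qquad m\ge8r^2-10r\sigma+4\sigma^2,\\
L-m\le\frac{2(\sigma-r)}{3r-2\sigma}\max(m-4r\sigma+4r^2,\ 2m-4r\sigma+2r^2).
\end{gather*}
\end{theo}

The remaining results involve no convexity.

\begin{theo}\label{theo:3}
The system \textup{(H$_0$)} is $r$-exponentially stable when $\nabla f$ lies in $[m,L]$, $r<\sigma$, $m\ge2r\sigma$, and $L\le(2\sigma-r)m/r$.
\end{theo}

In the last two, $\nabla f$ may also depend on time, as long as it stays in the given sector.

\begin{theo}\label{theo:4}
The system \textup{(H$_0$)} is $r$-exponentially stable when $\nabla f$ lies in $[m,L]$, $r<\sigma$, $m\ge2r\sigma-r^2$, and
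\[
L-m\le4(\sigma-r)\bigl(\sigma-r+\sqrt{m-2r\sigma+r^2}\bigr).
\]
\end{theo}

\begin{theo}\label{theo:5}
The system \eqref{eq:H} is $r$-exponentially stable when $\nabla f$ lies in $[m,\infty]$ and
\[
r=\frac{3\sigma+\sqrt{2m+\sigma^2}}2,\qquad \tau=\frac{\sigma+\sqrt{2m+\sigma^2}}m.
\]
\end{theo}

We prove all five in \S\ref{sect:ham}, independently of \S\ref{sect:exp}. Theorems \ref{theo:1}--\ref{theo:4} follow from the derivatives of two explicit functions $U$ and $V$, and Theorem \ref{theo:5} from a linear substitution.

The function $V$ is known. For $r=2\sigma/3$ it is the energy of Aujol, Dossal and Rondepierre \cite{ADR}, and its derivative for general $r$ is computed in \cite[Theorem 3.1(a)]{PT}. Our proof of Theorem \ref{theo:1} is that argument, with the boundary case $m=2r\sigma-r^2$ included, and we claim no novelty for it. The additional point is an exact cancellation between the bounds for $\dot U$ and $\dot V$, which gives Theorems \ref{theo:2} and \ref{theo:3}. Our choices of parameters were guided by the multipliers in \cite{Gan1}. That paper also shows that those multipliers are optimal for its criteria, a separate assertion which we do not revisit.

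\subsection{Notation}
The letter $c$ denotes a positive constant, which may change between occurrences but never depends on the trajectory or on time. A matrix is Hurwitz if all its eigenvalues have negative real part.

\section{Exponential stability}\label{sect:exp}

\subsection{Dissipativity}
Assume the hypotheses of Theorem A. We first reduce to the case where $A$ is Hurwitz. If $v\ne0$ satisfies $v^*A=\lambda v^*$ and $v^*B=0$, then $v^*x(t)=e^{\lambda t}v^*x(0)$ on every trajectory, so minimal stability forces $\Re\lambda<0$. This is precisely the Hautus condition \cite{Hau} for the existence of a matrix $F$ over $\KK$ with $A+BF$ Hurwitz. Take $u-Fx$ as the new input, and rewrite $M$ so that the energy is unchanged. The new Popov function $\Pi_F$ satisfies
\[
\Pi(\eta,\zeta)=R(\bar\eta)^*\Pi_F(\eta,\zeta)R(\zeta),\qquad
R(\zeta)=I-F(\zeta I-A)^{-1}B.
\]
Since $R$ is invertible outside a finite set, every condition in Theorem A is preserved. So we may take $A$ to be Hurwitz.

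A trajectory on $\RR$ \emph{starts from rest} if $u\in L^2(-\infty,t)$ for every $t$ and
\[
x(t)=\int_{-\infty}^te^{A(t-t')}Bu(t')\,dt'.
\]
In that case $x\in L^2(-\infty,t)$, and $x$ tends to zero at $-\infty$. These trajectories form a translation-invariant vector space, on which we consider the quadratic forms $E_t(w)=E(w,-\infty,t)$. We assume \eqref{eq:FDI} through Proposition \ref{prop:rest}.

\begin{lemm}\label{lemm:positive}
If $w$ starts from rest, then $E_t(w)\ge0$ for every $t$.
\end{lemm}

\begin{proof}
Keep $w$ until time $t$, follow a trajectory given by minimal stability until time $T>t$, and use zero input afterwards. The resulting trajectory is in $L^2(\RR)$, and its Fourier transform is $W(i\omega)\hat u(\omega)$. Its total energy is therefore nonnegative, by Plancherel's formula and \eqref{eq:FDI}. The middle piece has nonpositive energy, so
\[
0\le E_t(w)+c|x(T)|^2.
\]
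Now let $T\to\infty$.
\end{proof}

\subsection{Hyperstability}
As $\det\Pi$ is a nonzero rational function, we can fix a real $s>0$ with $\det\Pi(s,\cdot)\not\equiv0$. To each $w$ starting from rest, associate the filtered output
\[
\psi(t)=\int_{-\infty}^te^{s(t'-t)}\,W(s)^*Mw(t')\,dt'.
\]
Choose a matrix polynomial $P$ and a nonzero scalar polynomial $\chi$ such that
\[
(\zeta+s)(\zeta I-A)^{-1}B\,\Pi(s,\zeta)^{-1}=P(\zeta)/\chi(\zeta).
\]

\begin{lemm}\label{lemm:output}
If $w$ starts from rest, then
\[
|\psi(t)|^2\le cE_t(w),\qquad \chi(\partial_t)x=P(\partial_t)\psi,
\]
the equation being understood in distributions on $\RR$.
\end{lemm}

\begin{proof}
For a vector $v$, the trajectory $w_v(t')=e^{s(t'-t)}W(s)v$ starts from rest. By Lemma \ref{lemm:positive}, the Cauchy--Schwarz inequality holds for $E_t$. It gives
\[
|\ip{\psi(t)}v|^2=\Bigl|\int_{-\infty}^t\ip{Mw}{w_v}\,dt'\Bigr|^2
\le E_t(w)E_t(w_v)=E_t(w)\frac{\ip{\Pi(s,s)v}v}{2s},
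\]
which proves the bound. To check the equation on $(-\infty,T)$, we may set $u=0$ after time $T$ and take Fourier transforms. It then follows from $\hat x=(i\omega I-A)^{-1}B\hat u$ and $(i\omega+s)\hat\psi=\Pi(s,i\omega)\hat u$.
\end{proof}

Write $N_T(w)=\sup_{t\le T}E_t(w)^{1/2}$.

\begin{prop}\label{prop:rest}
If $w$ starts from rest, then $|x(T)|\le cN_T(w)$ for every $T$.
\end{prop}

\begin{proof}
Otherwise there are $w_k$ and $T_k$ with $|x_k(T_k)|>kN_{T_k}(w_k)$. This inequality persists if $T_k$ is moved back to a point where $|x_k|$ attains its maximum over $(-\infty,T_k]$. After translating, scaling and passing to a subsequence, we thus have
\[
|x_k|\le1\ \text{ on }(-\infty,0],\qquad N_0(w_k)\to0,\qquad x_k(0)\to\xi,\quad|\xi|=1.
\]
Let $\tilde w=(\tilde x,\tilde u)$ be a trajectory from $\xi$ given by minimal stability, and replace each $u_k$ by $\tilde u$ for $t>0$. Then
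\[
w_k(t)=\tilde w(t)+\bigl(e^{At}(x_k(0)-\xi),\,0\bigr),\qquad t>0.
\]
Hence the $x_k$ are uniformly bounded on $\RR$. Also $E(w_k,0,t)\to E(\tilde w,0,t)\le0$ locally uniformly in $t\ge0$, so $N_T(w_k)\to0$ for each $T$.

By Lemma \ref{lemm:output}, $\psi_k\to0$ locally uniformly. Any weak-$*$ limit point $x_\infty$ of $(x_k)$ in $L^\infty(\RR)$ therefore solves $\chi(\partial_t)x_\infty=0$. Being bounded on the whole line, this solution is a finite sum $\sum a_je^{i\omega_jt}$ with distinct real $\omega_j$. For $t>0$ it equals $\tilde x(t)$, which tends to zero. Thus
\[
a_j=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega_jt}\tilde x(t)\,dt=0
\]
for every $j$. So $\tilde x=0$, contradicting $|\xi|=1$.
\end{proof}

\begin{proof}[Proof of Theorem A]
Assume \eqref{eq:FDI}. We prove the finite-horizon statement
\begin{equation}\label{eq:finite}
\sup_{0\le t\le T}E(w,0,t)\le\beta^2\quad\Longrightarrow\quad|x(T)|\le c(|x(0)|+\beta).
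\end{equation}
Split $w=w_0+w_1$, where $w_0=(e^{At}x(0),0)$. Extended by zero to negative times, $w_1=(x_1,u)$ starts from rest. Let $\psi$ be its filtered output and put $N=N_T(w_1)$. We have shown that $|x_1|+|\psi|\le cN$ on $[0,T]$.

Partition $W(s)^*M=\begin{bmatrix}K&D\end{bmatrix}$, so that
\[
Bu=\dot x_1-Ax_1,\qquad Du=\dot\psi+s\psi-Kx_1.
\]
Here $\ker B\cap\ker D=\{0\}$, because $\Pi(s,\zeta)=K(\zeta I-A)^{-1}B+D$ is invertible for some $\zeta$. Integrating the two equations therefore gives $|\int_0^tw_1\,dt'|\le c(1+t)N$ for $t\le T$. Since $w_0$ and $\dot w_0$ decay exponentially, integration by parts yields
\[
\Bigl|\int_0^t\ip{Mw_1}{w_0}\,dt'\Bigr|\le c|x(0)|N.
\]
Expanding $E(w_0+w_1,0,t)\le\beta^2$ and taking the supremum over $t\le T$, we find
\[
N^2\le\beta^2+c|x(0)|N+c|x(0)|^2.
\]
Hence $N\le c(|x(0)|+\beta)$, and \eqref{eq:finite} follows.

The converse is the usual test with growing exponentials. Suppose that $\ip{\Pi(-i\omega,i\omega)v}v<0$ for some complex vector $v$. As $B\ne0$, a small perturbation ensures $Bv\ne0$ and $\omega\ne0$. Put $\zeta=\varepsilon+i\omega$ and $w=e^{\zeta t}W(\zeta)v$, with $\varepsilon>0$ small. The state is unbounded, while $\ip{Mw}w=-\gamma_\varepsilon e^{2\varepsilon t}$ with $\gamma_\varepsilon\to\gamma_0>0$ as $\varepsilon\to0$. This rules out hyperstability over $\CC$. Over $\RR$ use $\Re w$, whose state is also unbounded. Its energy density is
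\[
\tfrac12e^{2\varepsilon t}\bigl(-\gamma_\varepsilon+\Re(\rho_\varepsilon e^{2i\omega t})\bigr),
\]
with $\rho_\varepsilon$ bounded as $\varepsilon\to0$. Its energy is thus at most a constant plus $\frac14e^{2\varepsilon t}(|\rho_\varepsilon/\omega|-\gamma_\varepsilon/\varepsilon)$, which is bounded above when $\varepsilon$ is small.
\end{proof}

\subsection{Stability criteria}\label{subsect:criteria}
For completeness we deduce the criteria of \cite[Lemmas 2.18 and 2.19]{Gan1}. This step follows the argument there, including the choice of input, which goes back to \cite[\S25]{Pop}. Given $r,\lambda,\mu,\nu\ge0$ and $0<L\le\infty$, with $\mu=0$ and $\mu L=0$ if $L=\infty$, set
\begin{gather*}
H(\zeta)=C(\zeta I-A)^{-1}B,\qquad Z(\zeta)=(\lambda+\mu\zeta+\nu(\zeta+2r))H(\zeta),\\
\Phi(\eta,\zeta)=Z(\eta)^*+Z(\zeta)+2\mu rL\,H(\eta)^*H(\zeta)-2\lambda L^{-1}I.
\end{gather*}
The circle criterion is the case $(\lambda,\mu,\nu)=(1,0,0)$ of the next result.

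\begin{prop}
Let $\phi$ lie in $[0,L]$. If $\mu+\nu>0$, assume $\KK=\RR$, $r>0$ and $\phi=\nabla f$. If $\nu>0$, assume also that $f$ is $0$-quasi-strongly convex. Then $\dot z=Az+B\phi(Cz)$ is $r$-exponentially stable under the following conditions:
\begin{enumerate}
\item $A+rI+kBC$ is Hurwitz for some finite $k\in[0,L]$;
\item $\det\Phi\not\equiv0$;
\item $\Phi(\zeta,\zeta)\le0$ on the line $\Re\zeta=-r$, away from the spectrum of $A$.
\end{enumerate}
\end{prop}

\begin{proof}
For the system $\dot x=(A+rI)x+Bu$, both $y=Cx$ and $\dot y$ are linear in $w$. Define $M$ by
\[
\ip{Mw}w=\lambda L^{-1}|u|^2-\mu rL|y|^2-\Re\ip u{\lambda y+\mu(\dot y-ry)+\nu(\dot y+ry)}.
\]
The Popov function is $-\frac12\Phi(\bar\eta-r,\zeta-r)$, so \eqref{eq:finite} will apply once minimal stability is checked.

Let $\theta=\mu+\nu$. If $k\theta=0$, the input $u=ky$ suffices. Otherwise put $\alpha=r+\lambda/\theta>0$ and $u=k(y-e^{-\alpha t}y(0))$. Then $x(t)\to0$, $u(0)=0$, and $k(\dot y+\alpha y)=\dot u+\alpha u$. From $k\le L$ and $k|y|^2\ge2\ip uy-|u|^2/k$ we obtain
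\[
\ip{Mw}w\le\frac{\lambda+\mu r}k|u|^2-\theta\ip u{\dot y+\alpha y}\le-\frac\theta k\ip u{\dot u}.
\]
Thus $E(w,0,t)\le0$, as required.

A solution of the nonlinear equation gives the trajectory $x=e^{rt}z$, $u=e^{rt}\phi(Cz)$. If $\theta=0$, the sector condition makes its energy nonpositive. If $\theta>0$, let $G=e^{2rt}(f(Cz)-f(0))\ge0$, so that $\dot G=\ip u{\dot y-ry}+2rG$. We have $G\le L|y|^2/2$ when $\mu>0$, and $G\le\ip uy$ when $\nu>0$. Hence $\ip{Mw}w\le-\theta\dot G$ and $E(w,0,t)\le\theta G(0)$. In both cases \eqref{eq:finite} gives the result.
\end{proof}

\section{Dissipative Hamiltonian systems}\label{sect:ham}

\subsection{Preliminaries}
Let $g(q)=f(q)-f(0)-\frac m2|q|^2$. For Theorems \ref{theo:1}--\ref{theo:4}, abbreviate
\[
a=\sigma-r>0,\quad b=m-2r\sigma+r^2\ge0,\quad\delta=3r-2\sigma=r-2a,\quad l=L-m.
\]
Along a solution of (H$_0$), put $x=e^{rt}q$, $u=e^{rt}\nabla g(q)$ and $G=e^{2rt}g(q)$. Then
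\[
\ddot x+2a\dot x+bx+u=0.
\]
The sector condition, together with its integral along rays, gives $\ip ux\ge0$ and $G\ge0$. When $l<\infty$ it also gives
\[
|u|^2\le l\ip ux,\qquad G\le\tfrac l2|x|^2.
\]
These inequalities remain true as $l$ increases, so we always take the largest $l$ allowed. Quasi-strong convexity gives $G\le\ip ux$.

For a parameter $h\ge0$, define the nonnegative functions
\[
U=\tfrac12|\dot x+ax|^2+\tfrac12(a^2+b+2ah)|x|^2,\qquad
V=\tfrac12|\dot x+2ax|^2+\tfrac b2|x|^2+G.
\]
To prove $r$-exponential stability, it is enough to show that $V$, or $U+\theta V$ for some $\theta\ge0$, is nonincreasing. Indeed, for $\alpha=2a$ or $\alpha=a$ respectively, this gives $|\dot x+\alpha x|\le\beta$, where $\beta$ is a continuous function of the initial state vanishing at the origin. Variation of constants then gives $|x|\le|x(0)|+\beta/\alpha$. This bounds $\dot x$ as well, and $(q,p)=e^{-rt}(x,\dot x-rx)$.

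\begin{lemm}
If $f$ is independent of time, then
\begin{equation}\label{eq:V}
\dot V=2rG-(r+2a)\ip ux-2ab|x|^2.
\end{equation}
If $b=hk$ and $l=2a(2a+h+k)$ with $h,k\ge0$, then, even for time-dependent $f$,
\begin{equation}\label{eq:U}
\dot U\le\tfrac12(k-h)\bigl(\ip ux-2ah|x|^2\bigr).
\end{equation}
\end{lemm}

\begin{proof}
The first formula is the expansion of
\[
\dot V=-\ip{\dot x+2ax}{bx+u}+b\ip x{\dot x}+\ip u{\dot x-rx}+2rG.
\]
For the second, differentiate, maximize over $\dot x$, and use $|u|^2\le l\ip ux$:
\begin{align*}
\dot U&=-a|\dot x|^2+\ip{\dot x}{2ahx-u}-ab|x|^2-a\ip ux\\
&\le\frac{|2ahx-u|^2}{4a}-ab|x|^2-a\ip ux\\
&\le\Bigl(\frac l{4a}-h-a\Bigr)\ip ux+a(h^2-b)|x|^2.
\end{align*}
Substituting the values of $l$ and $b$ gives \eqref{eq:U}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:4}}
Here $l=4a(a+\sqrt b)$. With $h=k=\sqrt b$, inequality \eqref{eq:U} reads $\dot U\le0$. \qed

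\subsection{Proof of Theorem \ref{theo:3}}
Since $m=b+2ar+r^2$, the hypotheses become $b\ge r^2$ and $l=2am/r=2a(2a+r+b/r)$. Take $h=r$ and $k=b/r\ge h$. Inserting $G\le l|x|^2/2$ into \eqref{eq:V} gives
\[
\dot V\le-(r+2a)\bigl(\ip ux-2ah|x|^2\bigr).
\]
By \eqref{eq:U}, the function $U+\frac{k-h}{2(r+2a)}V$ is nonincreasing. \qed

\subsection{Proof of Theorem \ref{theo:1}}
Inserting $G\le\ip ux$ into \eqref{eq:V} gives
\begin{equation}\label{eq:quasi}
\dot V\le\delta\ip ux-2ab|x|^2,
\end{equation}
which is nonpositive because $\delta\le0$. \qed

\subsection{Proof of Theorem \ref{theo:2}}
The hypotheses become
\[
\delta>0,\qquad b\ge\delta^2,\qquad l=\frac{2a}\delta\max(b+r\delta,\,2b).
\]
If $l=4ab/\delta$, then \eqref{eq:V} and $\ip ux\ge G$ yield
\[
\dot V\le\delta G-2ab|x|^2\le(\delta l/2-2ab)|x|^2=0.
\]
Otherwise $l=2a(2a+b/\delta+\delta)$, and we take $h=b/\delta$ and $k=\delta\le h$. Inequality \eqref{eq:quasi} still holds, and now reads
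\[
\dot V\le\delta\bigl(\ip ux-2ah|x|^2\bigr).
\]
By \eqref{eq:U}, the function $U+\frac{h-k}{2\delta}V$ is nonincreasing. \qed

\subsection{Proof of Theorem \ref{theo:5}}
The parameters satisfy $r\tau=1+2\sigma\tau$ and $m\tau=r+1/\tau$. In the coordinates $q$ and $v=q-\tau p$, the system \eqref{eq:H} is therefore
\[
\dot q=-rq-v/\tau-\tau\nabla g(q),\qquad\dot v=r(q-v).
\]
The positive definite form $Q=r\tau|q|^2+|v|^2$ then satisfies
\[
\dot Q=-2rQ-2r\tau^2\ip{\nabla g(q)}q\le-2rQ,
\]
which gives $r$-exponential stability. \qed

\end{document}
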